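\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
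\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{Oscillator Ising Machines: Injection Schedules and a Polynomial-Time Approximation Scheme for Dense Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oscillator Ising Machines (OIMs) search for low-energy spin configurations by letting coupled oscillators relax from random phases. Existing theory describes their stable states and their global minimizers, but does not say how often a run ends at a good solution. We prove that the standard noiseless OIM, with restarts, is a polynomial-time approximation scheme for dense Ising problems. For every $\eps$ and all large $N$, we give an injection schedule of duration $O_\eps(\log N)$, chosen independently of the instance, with the following property. On every instance with $N$ spins and weights in $[-1,1]$, a run from uniformly random phases ends within $3\eps N^2$ of the ground state energy with probability at least $N^{-2/\eps^2}$. Every local minimum with a sufficient margin, however poor, is also approximated with at least this frequency. On arbitrary graphs of large degree $\Delta$, we show that a plain ramp after an idle period succeeds with probability at least $\exp(-O(N/(\eps^2\log\Delta)))$. In contrast, every constant injection strength has exponentially small success probability on some dense family. The proofs rest on an indefinite quadratic form that is monotone along the mean-field flow and forces the trajectories leaving the incoherent state to reach the global optimum.
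\end{abstract}

\section{Introduction}

Many Combinatorial Optimization Problems (COPs), including MaxCut and other partitioning problems, can be written as the minimization of an \emph{Ising Hamiltonian} \cite{Lucas},
\begin{equation}\label{ising}
 \min_{\sigma\in\{\pm1\}^N}\ \frac12\sum_{i,j}A_{ij}\sigma_i\sigma_j ,
\end{equation}
with $A$ a real symmetric matrix. An Oscillator Ising Machine (OIM) \cite{WR} attacks \eqref{ising} with $N$ phase oscillators obeying
\begin{equation}\label{oim}
 \dot\theta_i=\frac1\Delta\sum_jA_{ij}\sin(\theta_i-\theta_j)-K_s(t)\sin(2\theta_i).
\end{equation}
Here $\Delta$ is a normalizing degree. The last term is the \emph{second-harmonic injection}, which for $K_s>0$ draws each phase toward $0$ or $\pi$. The user starts from random phases, applies a schedule $K_s(t)$, reads out $\sigma_i=\sgn\cos\theta_i$, and keeps the best of many runs. A common schedule leaves the injection off for a while and then ramps it up \cite{NNB}. The cost of the computation is thus governed by the probability that one run returns a good solution.

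Little has been proved about this probability. One line of work determines which equilibria of \eqref{oim} are stable \cite{BLS,CBSL,AMPM}. A second line concerns global minimizers. For $K_s=0$ the energy is the rank-two relaxation of Burer, Monteiro and Zhang \cite{BMZ}, whose global minimizers can be rounded to $0.878$-approximate maximum cuts \cite{GW,ESM}, and Steinerberger \cite{Stein} obtains ratio $1-\eps$ by changing the coupling function. These guarantees are conditional on the dynamics finding a global minimizer. Results on the dynamics itself treat special ensembles. Examples are basin sizes for the Kuramoto ring \cite{GDFZ}, and the study of related machines on the Sherrington--Kirkpatrick model by dynamical mean-field theory and simulation \cite{Zhou}.

Our starting point is the work of Venkatakrishnan, Emerick, Bamieh and Bullo \cite{VEBB}. They formulate the dense limit of \eqref{oim} as a gradient flow, and classify its equilibria and their stability when all weights are equal. They propose two further goals: to treat structured weights, and to relate the quality of a solution to the frequency with which it appears, with a view to designing schedules. We pursue both goals for arbitrary weights and at finite $N$. Our contributions are as follows.

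\begin{enumerate}
\item \textbf{OIM performance}:
\begin{enumerate}
\item We prove (Theorem \ref{thm:dense}) that on \emph{every} large instance with $|A_{ij}|\le1$, one run comes within $3\eps N^2$ of the minimum in \eqref{ising} with probability at least $N^{-2/\eps^2}$. The schedule does not depend on $A$. It consists of an idle period, a weak pulse of reversed sign, and a ramp. To our knowledge this is the first worst-case approximation scheme for the OIM dynamics.
\item The same theorem shows that every local minimum with a sufficient margin is approximated with polynomial frequency, whatever its energy.
\item We prove (Theorem \ref{thm:plain}) that without the pulse the success probability is still $e^{-o(N)}$, on every sequence of graphs of growing degree.
\item We prove (Theorem \ref{thm:const}) that a schedule is necessary. A constant injection above a spectral threshold only rounds the initial phases, and every constant injection fails on some dense family.
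\end{enumerate}
\item \textbf{Continuum models}:
\begin{enumerate}
\item We find a monotone indefinite quadratic form for the mean-field flow (Lemma \ref{lem:steer}). Together with a degree argument, it shows that a bounded number of unstable modes of the incoherent state suffices to reach every local optimum (Proposition \ref{prop:reach}).
\item We show that the finite system follows any prescribed trajectory of this kind with polynomial probability (Proposition \ref{prop:shadow}), although the mean-field solution started from uniform phases never moves.
\end{enumerate}
\end{enumerate}

Digital approximation schemes for dense problems are classical \cite{AKK,FdlV}, and subexponential ones are known for sparser graphs \cite{FLP}. We do not improve their running times. Our point is that the analog dynamics has a guarantee of the same kind, with no preprocessing and one scalar control. In effect, the fluctuations of the initial phases perform the enumeration of a top eigenspace that is used in \cite{ABS,AHRS}.

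Section \ref{sec:model} sets up the models, and Section \ref{sec:limit} treats the final stages of the schedule. Section \ref{sec:incoherent} contains the main argument, Section \ref{sec:main} derives the theorems, and Section \ref{sec:conclusion} discusses limitations.

\section{Mean-Field Models and Problem Description}\label{sec:model}

We first fix the finite model and its schedules (Section \ref{sub:finite}). We then attach a mean-field model to each finite instance (Section \ref{sub:lag}). No convergence of a graph sequence is assumed.

\subsection{Finite Model}\label{sub:finite}

Let $1\le\Delta\le N$. An \emph{instance of degree $\Delta$} is a real symmetric matrix with $|A_{ij}|\le1$ and $\sum_j|A_{ij}|\le\Delta$ for each $i$. We call it \emph{dense} if $\Delta=N$, in which case only the bound on the entries is a restriction. Inner products and $L^p$ norms are always taken with respect to probability measures. Thus $\ip vw=\frac1N\sum_iv_i\overline{w_i}$ on $\mathbb C^N$, and $\|\cdot\|=\|\cdot\|_2$. Products and scalar functions of vectors act componentwise. Set
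\[
 J:=-A/\Delta,\qquad f(x):=\ip x{Jx},\qquad f^*:=\max_{\sigma\in\{\pm1\}^N}f(\sigma).
\]
The Hamiltonian in \eqref{ising} equals $-N\Delta f(\sigma)/2$, so we wish to maximize $f$. The operator $J$ has norm at most $1$ on every $L^p$. For dense instances its eigenvalues $\lambda_j$ and its action satisfy
\begin{equation}\label{dense}
 \sum_j\lambda_j^2\le1,\qquad \|Jv\|_\infty\le\|v\|_1 .
\end{equation}
In terms of the \emph{gain} $k:=2K_s$, equation \eqref{oim} reads
\begin{equation}\label{finite}
 \dot\theta_i=\sum_jJ_{ij}\sin(\theta_j-\theta_i)-\frac{k(t)}2\sin(2\theta_i).
\end{equation}
A \emph{run} is a solution with $\theta(0)$ uniform on $\T^N$. Its \emph{readout} is $\sigma(t):=\sgn\cos\theta(t)$, with $\sgn0:=1$. The run \emph{returns} $\sigma$ if $\theta(t)$ converges to the point of $\{0,\pi\}^N$ with $\cos\theta=\sigma$.

\begin{definition}[Schedules]\label{def:schedule}
A \emph{pulsed schedule} has four consecutive stages.
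\begin{enumerate}[label=\arabic*.,itemsep=0pt]
\item \emph{Idle}: $k=0$ for a time $T_0$.
\item \emph{Pulse}: $k=-\kappa$ for a time $T$.
\item \emph{Ramp}: $k$ increases linearly from $0$ to $4$ over a time $R$.
\item \emph{Hold}: $k=4$ from then on.
\end{enumerate}
A \emph{plain schedule} omits the pulse. In either case $t_h$ denotes the start of the hold stage.
\end{definition}

A negative gain is the same injected signal with its phase shifted by $\pi$. Given an accuracy $0<\eps\le\frac12$, we take $\kappa\in[\eps,2\eps]$ and set
\begin{equation}\label{params}
 \gamma:=\frac{\eps^3}8,\quad \delta:=\frac{\gamma^2}{20},\quad b:=\eps\delta\sqrt{\gamma/2},\quad S:=\frac{36}{\eps^3},\quad L:=\frac{2S}{\log\cosh b},\quad T:=L+S .
\end{equation}
We then fix $R$ so large that
\begin{equation}\label{Rchoice}
 4\big(2\eps T+\log(1+2R)\big)\le\eps^2R .
\end{equation}
The durations $T$ and $R$ depend only on $\eps$, and can be taken polynomial in $1/\eps$.

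\subsection{Lagrangian Model}\label{sub:lag}

Replace each oscillator by a continuum of copies, indexed by $\I:=\{1,\dots,N\}\times(-\pi,\pi)$ with the uniform probability measure. We identify vectors in $\R^N$ with functions on $\I$ that do not depend on the second variable. Extend $J$, and with it $f$, to $L^2(\I)$ by
\[
 (Jv)(i,\varphi):=\sum_jJ_{ij}\int v(j,\psi)\,\frac{\mathrm d\psi}{2\pi}.
\]
The mean-field dynamics is
\begin{equation}\label{lagrangian}
 \partial_t\theta=(J\sin\theta)\cos\theta-(J\cos\theta)\sin\theta-k\sin\theta\cos\theta .
\end{equation}
This is the Lagrangian model of \cite{VEBB} for a step kernel. We only need solutions that are odd in $\varphi$, for which $J\sin\theta=0$. Write them as
\[
 \cos\theta=\tanh W=:m,\qquad \sin\theta=\sgn(\varphi)\sech W,
\]
with $W$ even in $\varphi$. Then \eqref{lagrangian} becomes
\begin{equation}\label{W}
 \partial_tW=(J+k)\tanh W .
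\end{equation}
The right side is globally Lipschitz on $L^2(\I)$, so \eqref{W} is globally well-posed.

The \emph{incoherent state} $\theta(i,\varphi)=\varphi$ corresponds to $W=\xi:=\artanh\cos\varphi$. The variable $\xi$ has the even density $\pi^{-1}\sech\xi$, and $\|\xi\|^2=\pi^2/4$. For $|a|<1$ let
\[
 M_a(\zeta):=\frac{\zeta+a}{1+\overline a\zeta}.
\]
By the addition formula for $\tanh$, a state $W=\xi+w$ with $w\in\R^N$ has phases $e^{\ii\theta}=M_z(e^{\ii\varphi})$, where $z=\tanh(w/2)$. The mean value property and the bound $|\partial\theta/\partial W|\le1$ give
\begin{equation}\label{poisson}
 \int M_z(e^{\ii\varphi})^n\,\frac{\mathrm d\varphi}{2\pi}=z^n\quad(n\ge1),\qquad |M_z(e^{\ii\varphi})-e^{\ii\varphi}|\le|w| .
\end{equation}
While $k=0$, states of this form therefore keep their form, with
\begin{equation}\label{OA}
 \dot w=J\tanh(w/2).
\end{equation}
This is the real part of the Ott--Antonsen reduction \cite{OA,MMS}.

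We can now state the problem that we study.

\begin{problem}
For a schedule chosen without knowledge of the instance, bound from below the probability that a run of \eqref{finite} returns a configuration with $f(\sigma)\ge f^*-O(\eps)$.
\end{problem}

\section{Gradient Flow Structure and Limiting Behavior}\label{sec:limit}

In this section we show that the ramp and hold stages turn a good mean-field state into a good spin configuration. The results hold for every degree $\Delta$.

\subsection{Binarization}

During the hold stage, \eqref{finite} is the gradient ascent $\dot\theta=\frac12\nabla G(\theta)$ of
\[
 G(\theta):=f(\cos\theta)+f(\sin\theta)-4\|\sin\theta\|^2 .
\]
We use two standard facts. Every trajectory of a real-analytic gradient flow on $\T^N$ converges to an equilibrium, by \L ojasiewicz's theorem (see \cite{AMA}). Also, for a $C^1$ diffeomorphism, the points whose iterates converge to a fixed point having a multiplier of modulus greater than $1$ form a null set \cite[Theorem~2]{Lee}.

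\begin{lemma}\label{lem:hold}
Under a pulsed or plain schedule, $f(\sigma(t))\ge G(\theta(t_h))$ for all $t\ge t_h$. An oscillator with $|\cos\theta_i(t_h)|>1/\sqrt2$ does not change its readout after $t_h$. Almost every run returns a configuration.
\end{lemma}

\begin{proof}
For $\sigma=\sgn\cos\theta$ we have $\|\cos\theta-\sigma\|_1\le\|\sin\theta\|^2$. Hence $f(\cos\theta)\le f(\sigma)+2\|\sin\theta\|^2$. Also $f(\sin\theta)\le\|\sin\theta\|^2$, so $G(\theta)\le f(\sigma)$. The first claim follows because $G$ is nondecreasing. For the second, at distance $\pi/4$ from $\{0,\pi\}$ the injection term has size $2$ and the coupling term has size at most $1$.

For the third, apply the two facts to the hold flow and its time-one map. The flow up to time $t_h$ is a diffeomorphism, so almost every run converges to an equilibrium whose symmetric Jacobian is negative semidefinite. The equilibrium equation gives $|\sin2\theta_i|\le\frac12$, and the diagonal of the Jacobian gives $\cos2\theta_i\ge-\frac14$. So the largest distance $a$ of a phase from $\{0,\pi\}$ is at most $\pi/12$. At an index attaining it, the equilibrium equation gives $2\sin2a\le\sin2a$. Hence $a=0$.
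\end{proof}

Raising the gain could destroy a good state, because oscillators far from $\{0,\pi\}$ might be rounded badly. The next lemma shows that this does not happen on a slow ramp. The reason is that the injection stretches the phase distribution wherever it is not yet binarized. Write $\overline G(m):=f(m)-4(1-\|m\|^2)$ for the mean-field value of $G$.

\begin{lemma}\label{lem:ramp}
Start \eqref{W} from $\xi+w$ with $w\in\R^N$, and apply the ramp, with or without the pulse before it. Let $m_-$ and $m_+$ be the values of $m$ at the start and the end of the ramp. Then $\overline G(m_+)\ge f(m_-)-2\eps$.
\end{lemma}

\begin{proof}
Let $t\in[0,R]$ be the time within the ramp. Then
\begin{equation}\label{ramploss}
 \frac{\mathrm d}{\mathrm dt}\Big(f(m)-k(1-\|m\|^2)\Big)=2\int\sech^2W\,\big((J+k)m\big)^2-\frac4R\int\sech^2W .
\end{equation}
Put $\Lambda(t):=\int_0^tk\sech^2W\dd s$. For fixed $i$, the field $(Jm)_i$ does not depend on $\xi$. Differentiating the scalar equation for $W$ in $\xi$ therefore gives $\partial_\xi W\ge e^{-\kappa T}e^{\Lambda}$. Since $\int_\R\sech^2W\,\partial_\xi W\dd\xi\le2$ and the density of $\xi$ is at most $1/\pi$,
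\[
 \frac{\mathrm d}{\mathrm dt}\int_\I e^\Lambda=k\int_\I e^\Lambda\sech^2W\le ke^{\kappa T}.
\]
Integrating and applying Jensen's inequality gives $\int_\I\Lambda(R)\le\kappa T+\log(1+2R)$. Now integrate the last term of \eqref{ramploss}. The times with $k\le\eps$ cost at most $\eps$. The remaining times cost at most $\frac4{\eps R}\int_\I\Lambda(R)$, which is at most $\eps$ by \eqref{Rchoice}.
\end{proof}

\subsection{Return to the Finite System}

Given a solution of \eqref{W} and a uniform point $\varphi\in\T^N$, define the \emph{sampled phases} $\widehat\theta_i(t):=\theta(t,i,\varphi_i)$. They are independent, and the usual propagation of chaos estimate applies.

\begin{lemma}\label{lem:chaos}
Fix $\sigma\in\{\pm1\}^N$ and a solution of \eqref{W} on $[0,t_1]$ with $|k|\le4$. There is a set $\Omega\subset\T^N$ of probability at least $9/10$ such that, for $\varphi\in\Omega$, every solution of \eqref{finite} with the same gain satisfies
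\[
 |G(\theta(t_1))-\overline G(m(t_1))|+|\ip\sigma{\cos\theta(t_1)}-\ip\sigma{m(t_1)}|\le Ce^{7t_1}\big(\|e^{\ii\theta(0)}-e^{\ii\widehat\theta(0)}\|+\Delta^{-1/2}\big).
\]
Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\chi:=J(e^{\ii\widehat\theta}-\Ex e^{\ii\widehat\theta})$. By independence and $\sum_jJ_{ij}^2\le1/\Delta$, we have $\Ex\|\chi\|^2\le1/\Delta$. The sampled phases solve \eqref{finite} up to an error bounded componentwise by $|\chi|$. The vector field is $6$-Lipschitz, so for suitable lifts of the phases,
\[
 \|\theta(t_1)-\widehat\theta(t_1)\|\le e^{6t_1}\Big(\frac\pi2\|e^{\ii\theta(0)}-e^{\ii\widehat\theta(0)}\|+\int_0^{t_1}\|\chi\|\dd t\Big).
\]
Both observables are $6$-Lipschitz in $\theta$. At the sampled phases, $f(\cos\widehat\theta)+f(\sin\widehat\theta)$ differs from $f(m)$ by at most $2\|\chi\|$. The averages $\|\sin\widehat\theta\|^2$ and $\ip\sigma{\cos\widehat\theta}$ have means $1-\|m\|^2$ and $\ip\sigma m$, and variances at most $1/N\le1/\Delta$. Markov's inequality completes the proof.
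\end{proof}

\section{Analysis of the Incoherent State}\label{sec:incoherent}

Random phases lie close to the incoherent state, so the outcome of a run depends on how it leaves that state. We show that some way of leaving leads to the global optimum (Sections \ref{sub:form} and \ref{sub:reach}). We then bound the probability that the finite system takes it (Section \ref{sub:shadow}).

\subsection{A Monotone Quadratic Form}\label{sub:form}

At constant gain, \eqref{W} has the form $\dot W=H\tanh W$. The energy of this flow is monotone, but it cannot tell us which local optimum is reached. We use a second monotone quantity, which compares the trajectory with a path aimed at a chosen target. Indefinite forms play a similar role in cone conditions for invariant manifolds \cite{MPS}, and the underlying inequality is related to the passivity of exponential learning \cite{GP}.

Let $H$ be a self-adjoint operator with $\|H\|\le2$ on the real $L^2$ space of a probability measure. Let $P$ be its spectral projection onto $(0,\infty)$. Call $x$ a \emph{target} if
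\begin{equation}\label{target}
 |x|\le1\quad\text{and}\quad x\,(Hx)=|Hx|\qquad\text{pointwise.}
\end{equation}
This is the first-order condition for maximizing $\ip x{Hx}$ subject to $|x|\le1$. In particular, on $\R^N$ every maximizer over the cube $[-1,1]^N$ is a target.

\begin{lemma}\label{lem:steer}
Let $x$ be a target, let $1\le S\le L$ be arbitrary, and put $T=L+S$. Let $W$ solve $\dot W=Hm$, $m=\tanh W$, with $W(0)=HY_0$. Define
\begin{gather*}
 Y(t):=Y_0+\int_0^tm\dd s-(t-L)_+x,\\
 Q:=\ip Y{HY},\qquad \Phi:=\int\log\cosh W,\qquad F:=\ip m{Hm}.
\end{gather*}
\begin{enumerate}[label=\alph*)]
\item We have $\dot\Phi=F$ and $\dot F\ge0$. Moreover $\dot Q\ge2\Phi$ on $(0,L)$, and $\dot Q\ge-1$ on $(L,T)$.
\item If $Q(0)\ge-S$ and $PY(T)=0$, then
\begin{equation}\label{steered}
 \int_0^L\Phi\dd t\le S,\qquad \|W(T)-SHx\|\le2\sqrt S,\qquad F(T)\ge\ip x{Hx}-\frac6{\sqrt S}.
\end{equation}
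\end{enumerate}
\end{lemma}

\begin{proof}
Differentiation gives $\dot\Phi=F$ and $\dot F=2\int\sech^2W\,(Hm)^2$. Note that $HY=W-(t-L)_+Hx$. For $t<L$ we get $\dot Q=2\ip Wm\ge2\Phi$, since $s\tanh s\ge\log\cosh s$. For $t>L$,
\[
 \dot Q=2\ip W{m-x}+2(t-L)\ip{Hx}{x-m}.
\]
The second term is nonnegative by \eqref{target}. The first is at least $-2\sup_{s\ge0}s(1-\tanh s)\ge-1$. This proves (a).

Under the hypotheses of (b),
\[
 0\ge Q(T)\ge-2S+2\int_0^L\Phi\dd t .
\]
This gives the first bound, and also $-Q(T)\le2S$. Since $Y(T)$ lies in the nonpositive spectral subspace, $\|HY(T)\|^2\le-2Q(T)\le4S$. This is the second bound. Because $\|Hx\|_1=\ip x{Hx}$, it implies
\[
 \Phi(T)\ge\|W(T)\|_1-\log2\ge S\ip x{Hx}-3\sqrt S .
\]
By the first bound, $\Phi(t_1)\le\sqrt S$ for some $t_1\in[L-\sqrt S,L]$. As $F$ is nondecreasing and $|F|\le2$,
\[
 SF(T)+2\sqrt S\ge(T-t_1)F(T)\ge\Phi(T)-\Phi(t_1)\ge S\ip x{Hx}-4\sqrt S .\qedhere
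\]
\end{proof}

The condition $PY(T)=0$ consists of one equation for each positive eigenvalue of $H$. We will solve it using one free parameter for each such eigenvalue.

\subsection{Reachability of Local Optima}\label{sub:reach}

For the rest of this section the instance is dense and the parameters are those of \eqref{params}. Call $\kappa\in[\eps,2\eps]$ \emph{admissible} if $J$ has no eigenvalue in $(\kappa-\gamma,\kappa+\gamma)$. By \eqref{dense}, at most $2/\eps^2$ eigenvalues exceed $\eps-\gamma$, and each excludes an interval of length $2\gamma$. A uniformly random $\kappa$ is therefore admissible with probability at least $\frac12$.

Fix an admissible $\kappa$. Let $\cE\subset\R^N$ be the span of the eigenvectors with eigenvalue above $\kappa$. Let $P$ be the orthogonal projection onto $\cE$, and let $r:=\dim\cE\le\kappa^{-2}$. During the pulse, \eqref{W} is governed by $H:=J-\kappa$ on $L^2(\I)$. This operator has $\|H\|\le2$ and $\|H^{-1}\|\le1/\gamma$, and its positive spectral projection is $P$. This is the purpose of the pulse: it leaves only $r$ positive directions, however many positive eigenvalues $J$ has.

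The idle stage supplies $r$ free parameters, through a strong unstable manifold of the incoherent state. For all-to-all coupling, the relation between unstable manifolds and the Ott--Antonsen reduction is studied in \cite{KL}.

\begin{lemma}\label{lem:manifold}
For each $p\in\cE$ with $\|p\|\le\delta$, equation \eqref{OA} has a solution $w_p$ on $(-\infty,0]$, depending continuously on $p$, such that
\[
 Pw_p(0)=p,\qquad \|(1-P)w_p(0)\|\le2\delta^2/\gamma,\qquad \|w_p(t)\|\le2\delta e^{\kappa t/2}.
\]
\end{lemma}

\begin{proof}
We use the Lyapunov--Perron method. Write \eqref{OA} as $\dot w=\frac12Jw+\cN(w)$, where $\cN(w)=J(\tanh(w/2)-w/2)$. The derivative of $\tanh(s/2)-s/2$ has size at most $|s|/4$. So \eqref{dense} and Cauchy--Schwarz give
\[
 \|\cN(w)-\cN(\tilde w)\|\le\tfrac14(\|w\|+\|\tilde w\|)\|w-\tilde w\| .
\]
In the space of continuous paths with norm $\sup_{t\le0}e^{-\kappa t/2}\|w(t)\|$, consider the equation
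\[
 w(t)=e^{Jt/2}p-\int_t^0e^{J(t-s)/2}P\cN(w(s))\dd s+\int_{-\infty}^te^{J(t-s)/2}(1-P)\cN(w(s))\dd s .
\]
By admissibility, each integral operator has norm at most $2/\gamma$. On the ball of radius $2\delta$, the right side is thus a self-map with Lipschitz constant $4\delta/\gamma\le\frac12$. Its fixed point solves \eqref{OA} and is continuous in $p$. The bound on $(1-P)w_p(0)$ follows from $\|\cN(w_p(s))\|\le\delta^2e^{\kappa s/2}$.
\end{proof}

\begin{proposition}\label{prop:reach}
Let $x\in[-1,1]^N$ be a target for $H=J-\kappa$. There is $p\in\cE$ with $\|p\|\le\delta$ such that the solution of $\dot W=H\tanh W$ with $W(0)=\xi+w_p(0)$ satisfies \eqref{steered}.
\end{proposition}

\begin{proof}
Use Lemma \ref{lem:steer} with $Y_0=H^{-1}W(0)$. For every $p$ we have $Q(0)\ge-\|W(0)\|^2/\gamma\ge-3/\gamma\ge-S$. It remains to find $p$ with $PY(T)=0$. This is trivial if $r=0$. Otherwise, consider the continuous maps $p\mapsto PY(t)$ from the ball $\{\|p\|\le\delta\}$ to $\cE$, for $t\in[0,T]$. At $t=0$ the map is the isomorphism $p\mapsto H^{-1}p$. By homotopy invariance of the Brouwer degree, it suffices to show that
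\begin{equation}\label{nonzero}
 PY(t)\ne0\qquad\text{whenever }\|p\|=\delta\text{ and }0\le t\le T .
\end{equation}

Let $W^0$ solve $\dot W^0=-\kappa\tanh W^0$ with $W^0(0)=\xi$. It is an odd function of $\xi$, so $J\tanh W^0=0$ and $PW^0=0$. In particular $W^0$ solves the same equation as $W$. For $V:=W-W^0$, the monotonicity of $\tanh$ gives
\[
 \frac{\mathrm d}{\mathrm dt}\ip V{H^{-1}V}=2\ip{W-W^0}{\tanh W-\tanh W^0}\ge0 .
\]
Let $\|p\|=\delta$. Since $H^{-1}\ge1$ on $\cE$, Lemma \ref{lem:manifold} shows that this form is initially at least $\delta^2-4\delta^4/\gamma^3\ge\delta^2/2$. It is always at most $\|PV\|^2/\gamma$. Hence
\[
 \|PW(t)\|=\|PV(t)\|\ge\delta\sqrt{\gamma/2}\qquad\text{for all }t\ge0 .
\]
For $t\le L$ we have $PY=H^{-1}PW$, which proves \eqref{nonzero} in that range.

Next, \eqref{dense} gives $\|W\|_1\ge\|JW\|\ge\kappa\|PW\|\ge b$. So $\Phi\ge\log\cosh b$ by Jensen's inequality. For $L\le t\le T$, Lemma \ref{lem:steer}(a) now yields
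\[
 Q(t)\ge-S+2L\log\cosh b-S=2S>0 .
\]
This is impossible if $PY(t)=0$, which completes the proof of \eqref{nonzero}.
\end{proof}

\subsection{Frequency of Escape Trajectories}\label{sub:shadow}

Uniform phases excite each mode of $J$ at amplitude about $N^{-1/2}$. A mode with eigenvalue $\lambda$ grows at rate $\lambda/2$, so every mode in $\cE$ can become macroscopic within time $\kappa^{-1}\log N$. To follow a prescribed trajectory $w_p$, the run must start with $r$ complex amplitudes tuned to polynomial precision. The next proposition makes this precise.

\begin{proposition}\label{prop:shadow}
There are $c(\eps)>0$ and $N_0(\eps)$ such that the following holds for $N\ge N_0$. Let $\kappa$ be admissible and $T_0=\kappa^{-1}\log N$. Let $p\in\cE$ with $\|p\|\le\delta$, and put $z^*:=\tanh(w_p(0)/2)$. Let $\Omega\subset\T^N$ have probability at least $9/10$. Let $\cU$ be the open set of initial conditions whose solution of \eqref{finite} with $k=0$ satisfies
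\[
 \|e^{\ii\theta(T_0)}-M_{z^*}(e^{\ii\varphi})\|<N^{-\eps^2/100}\qquad\text{for some }\varphi\in\Omega .
\]
Then $\Prob(\cU)\ge c(\eps)N^{-\sqrt{2r}/\kappa}$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:shadow}.
\end{proof}

\section{Quality and Frequency of Solutions}\label{sec:main}

We now combine these tools. We treat pulsed schedules, plain schedules and constant gains in turn.

\subsection{Pulsed Schedules}

\begin{theorem}\label{thm:dense}
Let $0<\eps\le\frac12$ and $N\ge N_0(\eps)$. Use the pulsed schedule with $\kappa$ uniform on $[\eps,2\eps]$, with $T_0=\kappa^{-1}\log N$, and with $T,R$ as in \eqref{params}--\eqref{Rchoice}. For every dense instance the following hold.
\begin{enumerate}[label=\alph*)]
\item With probability at least $N^{-2/\eps^2}$, the run returns a configuration $\sigma$ with
\[
 f(\sigma)\ge f^*-6\eps ,
\]
and every readout from time $t_h=T_0+T+R$ on satisfies the same bound.
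\item Let $\sigma^\circ\in\{\pm1\}^N$ satisfy $\sigma^\circ_i(J\sigma^\circ)_i\ge4\eps$ for all $i$. With probability at least $N^{-2/\eps^2}$, the run returns a configuration that differs from $\sigma^\circ$ in at most $\eps N$ places.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an admissible $\kappa$ and a target $x$. Take $p$ from Proposition \ref{prop:reach}, and follow the mean-field solution from $\xi+w_p(0)$ through the pulse and the ramp. Its sampled phases start at $M_{z^*}(e^{\ii\varphi})$. Take $\Omega$ from Lemma \ref{lem:chaos}, with $t_1=T+R$ and with $\sigma=\sigma^\circ$ in case (b). Take $\cU$ from Proposition \ref{prop:shadow}.

For initial conditions in $\cU$, the error in Lemma \ref{lem:chaos} at time $t_h$ tends to $0$ as $N\to\infty$, uniformly over instances. Moreover $\sqrt{2r}/\kappa\le\sqrt2/\eps^2$. So the probability that $\kappa$ is admissible and $\theta(0)\in\cU$ is at least $\frac12c(\eps)N^{-\sqrt2/\eps^2}$, which exceeds $N^{-2/\eps^2}$ for large $N$. It remains to choose $x$.

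For (a), let $x$ maximize $\ip x{Hx}$ over $[-1,1]^N$. Then $\ip x{Hx}\ge f^*-\kappa$. By \eqref{steered}, at the end of the pulse,
\[
 f(m)\ge F(T)\ge f^*-\kappa-6/\sqrt S\ge f^*-3\eps .
\]
Lemma \ref{lem:ramp} gives $\overline G\ge f^*-5\eps$ at the end of the ramp. Thus $G(\theta(t_h))\ge f^*-6\eps$ on $\cU$, and Lemma \ref{lem:hold} proves (a).

For (b), take $x=\sigma^\circ$, which is a target because $\sigma^\circ H\sigma^\circ\ge2\eps$ pointwise. By \eqref{steered} and Chebyshev's inequality, the set $U:=\{\sigma^\circ W(T)\ge\eps S\}\subset\I$ has complement of measure at most $4/(\eps^2S)=\eps/9$. Whenever $\sigma^\circ W\ge\eps S$ on $U$, we have
\[
 \|m-\sigma^\circ\|_1\le2\eps/9+2e^{-2\eps S}\le\eps/4 .
\]
During the ramp, as long as $\|m-\sigma^\circ\|_1\le\eps$, we have $\sigma^\circ Jm\ge3\eps$ by \eqref{dense}. Since $k\ge0$, the quantity $\sigma^\circ W$ then increases on $U$. So the bound $\eps/4$ persists to the end of the ramp.

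Since $\|m-\sigma^\circ\|_1=1-\ip{\sigma^\circ}m$, Lemma \ref{lem:chaos} gives $\|\cos\theta(t_h)-\sigma^\circ\|_1<(1-1/\sqrt2)\eps$ on $\cU$ for large $N$. Hence $\sigma^\circ_i\cos\theta_i(t_h)>1/\sqrt2$ for all but $\eps N$ indices, and Lemma \ref{lem:hold} proves (b).
\end{proof}

\begin{corollary}\label{cor:ptas}
In the setting of Theorem \ref{thm:dense}, perform $\lceil5N^{2/\eps^2}\rceil$ independent runs, each of duration at most $\eps^{-1}\log N+\mathrm{poly}(1/\eps)$. With probability at least $0.99$, the best readout is within $3\eps N^2$ of the minimum in \eqref{ising}. For a graph with at least $\alpha N^2$ edges, it is a cut of size at least $1-3\eps/\alpha$ times the maximum.
\end{corollary}

\begin{proof}
All runs fail with probability at most $e^{-5}$. For a graph with $n_e$ edges and adjacency matrix $A$, the cut defined by $\sigma$ has size $n_e/2+N^2f(\sigma)/4$. The maximum cut has size at least $n_e/2$.
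\end{proof}

Part (b) of the theorem makes no assumption on the energy of $\sigma^\circ$. Good and poor local minima with a margin are thus all approximated with polynomial frequency. A Gibbs distribution would separate them by exponential factors.

\subsection{Plain Schedules}

Lemma \ref{lem:steer} needs neither density nor a spectral gap. It therefore also gives a guarantee for nonnegative schedules on sparse graphs. The additional observation is that $2N\Phi$ is exactly the relative entropy of the sampled phases with respect to the uniform law.

\begin{theorem}\label{thm:plain}
Let $0<\eps\le\frac12$ and $\Delta\ge\Delta_0(\eps)$. Use the plain schedule with $T_0=\frac1{20}\log\Delta$ and with $R$ as in \eqref{Rchoice}. On every instance of degree $\Delta$, the run returns a configuration with $f(\sigma)\ge f^*-4\eps$ with probability at least
\[
 \exp\Big(-\frac{CN}{\eps^2\log\Delta}\Big),
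\]
where $C$ is an absolute constant.
\end{theorem}

For a $\Delta$-regular graph, such a configuration is a $(1-4\eps)$-approximate maximum cut.

\begin{proof}
Apply Lemma \ref{lem:steer} on $\R^N$ with $H=J/2$, so that $w=2W$ solves \eqref{OA} and $\tanh W=z$. In place of $S$ and $L$ use $S':=144/\eps^2$ and $L':=T_0-S'$, with $\Delta_0$ so large that $T_0\ge2S'$. Let $x$ maximize $f$ over $[-1,1]^N$.

Let $Y_0$ range over a ball in the positive spectral subspace of $H$, so large that $Q(0)>S'$ on its boundary. On that boundary Lemma \ref{lem:steer}(a) gives $Q(t)>0$, and hence $PY(t)\ne0$, for all $t\le T_0$. The degree argument of Proposition \ref{prop:reach} gives $Y_0$ with $PY(T_0)=0$. (If the subspace is trivial, take $Y_0=0$.) By \eqref{steered}, there is $t_*\in[0,L']$ with $\Phi(t_*)\le S'/L'$. Also $f(z(t))\ge f^*-\eps$ for all $t\ge T_0$, since $F=f(z)/2$ is nondecreasing.

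Apply the plain schedule to the mean-field state $\xi+w(t_*)$. At the end of the idle stage, $f(m)=f(z(t_*+T_0))\ge f^*-\eps$. Let $\nu$ be the law of the initial sampled phases. Since $e^{7(T_0+R)}\Delta^{-1/2}\to0$, Lemmas \ref{lem:hold}--\ref{lem:chaos} show that the set $\mathcal G$ of successful initial conditions has $\nu(\mathcal G)\ge9/10$.

For $z\in(-1,1)$, the density of $M_z(e^{\ii\varphi})$ relative to the uniform law equals $|1+ze^{\ii\varphi}|^2/(1-z^2)$ at the point $M_z(e^{\ii\varphi})$. Its logarithm has mean $-\log(1-z^2)$. So $\nu$ has relative entropy $2N\Phi(t_*)\le4NS'/T_0$. The data processing inequality for the event $\mathcal G$ gives
\[
 \nu(\mathcal G)\log\frac1{\Prob(\mathcal G)}\le\frac{4NS'}{T_0}+\log2 .
\]
This proves the claim, because $N\ge\log\Delta$.
\end{proof}

\subsection{Constant Gains}

For a constant kernel $K$, the threshold for binarization is $K/K_s>-2$ \cite{VEBB}. In our notation this reads $\lambda_{\max}(J)<k$. The next theorem shows that, on any dense instance, a machine held on this side of the threshold does no optimization. Freezing of spins under injection has also been reported in \cite{FES}.

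\begin{theorem}\label{thm:const}
Fix a constant gain $k>0$.
\begin{enumerate}[label=\alph*)]
\item For each $\eps>0$ there are $c,t_1,N_0>0$ such that the following holds for every dense instance with $N\ge N_0$ and $\lambda_{\max}(J)\le k-\eps$. With probability at least $1-e^{-cN}$, every readout $\sigma(t)$ with $t\ge t_1$ differs from $\sigma(0)$ in at most $\eps N$ places and has $|f(\sigma(t))|\le\eps$.
\item There are $c>0$ and arbitrarily large dense instances on which the run returns a configuration with $f(\sigma)\ge f^*-\frac1{40}$ with probability at most $e^{-cN}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:const}.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that the schedule changes the worst-case cost of an OIM qualitatively. On dense instances, a constant gain can need at least exponentially many runs to return a near-optimal configuration. A plain schedule needs subexponentially many, and a pulsed schedule needs polynomially many. None of this requires a benign energy landscape. Poor local minima may be present, but the trajectories leaving the incoherent state reach the good ones as well.

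The results have several limitations. The oscillators are identical and noiseless. The threshold $N_0(\eps)$ given by our proof is exponential in a power of $1/\eps$, so the constants should not be read as design values. The error is additive, and is informative when the ground state energy has order $N\Delta$. This includes MaxCut on dense or regular graphs, but not the Sherrington--Kirkpatrick model.

Two questions remain open. The first is whether a plain schedule already has polynomial success probability on all dense instances. We use the pulse to remove the small positive eigenvalues of $J$, and we do not know whether it is needed. The second is to determine the best exponent in Theorem \ref{thm:dense}, for which we have proved no matching upper bound on the success probability.

\appendix

\section{Proof of Proposition \ref{prop:shadow}}\label{app:shadow}

We perturb typical phases by an amount of order $N^{-1/2}$ in $2r$ directions. A topological argument in the manner of Wa\.zewski \cite{Waz} shows that some perturbations follow the mean-field trajectory. A volume estimate then shows that a polynomial fraction of them do. Throughout, $N$ is large, and all implied constants depend only on $\eps$.

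\subsection{Typical Phases}

Let $\varphi$ be uniform on $\T^N$ and put $\zeta:=e^{\ii\varphi}$. For $0\le t\le T_0$ define
\[
 z(t):=\tanh\big(w_p(t-T_0)/2\big),\qquad g:=Jz,\qquad v:=M_z(\zeta),\qquad \chi:=J\big((v^2-z^2)g\big).
\]
Then $\dot z=\frac12(1-z^2)g$ and $\dot v=\frac12(1-v^2)g$. By Lemma \ref{lem:manifold}, \eqref{dense} and \eqref{poisson},
\begin{equation}\label{refbounds}
 \|g\|_\infty\le\|z\|\le\delta e^{\kappa(t-T_0)/2},\qquad \|v-\zeta\|\le2\delta e^{\kappa(t-T_0)/2}.
\end{equation}
Note that $e^{-\kappa T_0/2}=N^{-1/2}$. Let $\Omega_1$ be the set of $\varphi\in\Omega$ for which
\begin{equation}\label{typical}
 \max\Big\{\|J\zeta\|,\ \|J\diag(\zeta^2)J\|_{\mathrm{op}},\ \sup_t\|\chi(t)\|\Big\}\le10N^{-1/2},\qquad \|J\zeta\|_\infty\le N^{-1/4}.
\end{equation}
We claim that $\Prob(\Omega_1)\ge\frac12$. The last bound fails with probability $o(1)$, by Hoeffding's inequality. By Markov's inequality, it then suffices to show that each of the other three quantities has mean at most $N^{-1/2}$.

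For the first, $\Ex\|J\zeta\|^2\le1/N$. For the second, the squared Frobenius norm has mean $\sum_{i,j,l}J_{ij}^2J_{jl}^2\le1/N$. For the third, \eqref{poisson} shows that $\chi=J(v^2g-\Ex v^2g)$, where the components of $v^2g$ are independent. We have
\[
 \Big|\frac{\mathrm d}{\mathrm dt}(v^2g)\Big|\le2\|g\|_\infty^2+\|\dot g\|_\infty\le2\|z\|^2+\tfrac12\|z\|\le\|z\| .
\]
Hence $\Ex\|\dot\chi\|\le N^{-1/2}\|z\|$, and likewise $\Ex\|\chi(0)\|\le\delta N^{-1/2}$. Integrating gives $\Ex\sup_t\|\chi\|\le(\delta+2\delta/\kappa)N^{-1/2}\le N^{-1/2}$, as claimed.

\subsection{Perturbations that Follow the Trajectory}

Fix $\varphi\in\Omega_1$ and set
\[
 D:=240/\gamma,\qquad \beta:=\kappa/2-\gamma/4\ge\eps/4,\qquad \rho(t):=DN^{-1/2}e^{\beta t}.
\]
Then $\rho(T_0)=DN^{-\gamma/(4\kappa)}\le DN^{-\eps^2/64}$. Let $B$ be the set of $\alpha$ in the complexification of $\cE$ with $\|J\alpha\|\le2\rho(0)$. The inverse of $J$ on $\cE$ has norm at most $1/\kappa$. So for $\alpha\in B$, by \eqref{dense},
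\begin{equation}\label{alpha}
 \|\alpha\|\le2\rho(0)/\kappa,\qquad \|\alpha\|_\infty\le\|J^{-1}\alpha\|=O(N^{-1/2}).
\end{equation}
Let $u=e^{\ii\theta}$ be the solution of \eqref{finite} with $k=0$ and $u(0)=M_\alpha(\zeta)$. Put $h:=Ju$ and $d:=h-g=J(u-z)$. Then $\dot u=\frac12(h-u^2\overline h)$.

Initially $u(0)=\zeta+\alpha-\zeta^2\overline\alpha+O(1/N)$ in each component. By \eqref{typical} and \eqref{alpha}, the vector $J(\zeta^2\overline\alpha)=J\diag(\zeta^2)J(J^{-1}\overline\alpha)$ has norm $O(1/N)$. Therefore
\begin{equation}\label{initial}
 \|d(0)-J\alpha\|\le\|J\zeta\|+\|g(0)\|+O(1/N)\le11N^{-1/2}<\rho(0).
\end{equation}
For later times, $\dot d=\frac12Jd+\cR$, where
\[
 -2\cR=J(\zeta^2\overline d)+J\big((u^2-\zeta^2)\overline d\big)+J\big((u^2-v^2)g\big)+\chi .
\]
Since $\overline d=J(\overline u-z)$ and $\|u-z\|\le2$, the first term has norm at most $20N^{-1/2}$. Applying \eqref{dense} and Cauchy--Schwarz to the next two terms gives
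\begin{equation}\label{remainder}
 \|\cR\|\le15N^{-1/2}+\|u-\zeta\|\,\|d\|+\delta\|u-v\| .
\end{equation}

Suppose that on an interval $[0,t]$ we have
\begin{equation}\label{tube}
 \|Pd\|\le\rho\qquad\text{and}\qquad\|(1-P)d\|\le\rho .
\end{equation}
The equations for $u$ and $v$ give $|\dot u-\dot v|\le|d|+|g||u-v|$. Also $\int_0^{T_0}\|g\|_\infty\le2\delta/\kappa\le\frac12$, and $\|u(0)-v(0)\|\le3\|\alpha\|+2\delta N^{-1/2}\le7\rho(0)/\eps$. By Gr\"onwall's inequality, on $[0,t]$,
\begin{equation}\label{close}
 \|u-v\|\le2\big(7\rho(0)/\eps+2\rho/\beta\big)\le30\rho/\eps .
\end{equation}
In particular $\|u-\zeta\|\le3\delta$ by \eqref{refbounds}. Then \eqref{remainder} and \eqref{params} give
\[
 \|\cR\|\le(15/D+36\delta/\eps)\rho\le\gamma\rho/8 .
\]
By admissibility, as long as \eqref{tube} has held up to the present time,
\begin{align*}
 \|Pd\|=\rho\quad&\Longrightarrow\quad\tfrac{\mathrm d}{\mathrm dt}\|Pd\|\ge\big(\tfrac{\kappa+\gamma}2-\tfrac\gamma8\big)\rho>\dot\rho,\\
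 \|(1-P)d\|=\rho\quad&\Longrightarrow\quad\tfrac{\mathrm d}{\mathrm dt}\|(1-P)d\|\le\big(\tfrac{\kappa-\gamma}2+\tfrac\gamma8\big)\rho<\dot\rho .
\end{align*}
The second condition in \eqref{tube} holds strictly at $t=0$, by \eqref{initial}. So \eqref{tube} can fail only through its first condition, and any crossing there is transversal.

Let $\tau(\alpha)$ be the first time in $[0,T_0]$ with $\|Pd\|\ge\rho$, and set $\tau=T_0$ if there is none. By transversality $\tau$ is continuous on $B$, and hence so is
\[
 \Psi(\alpha):=Pd(\tau)/\rho(\tau).
\]
On $\partial B$, \eqref{initial} shows that $\tau=0$ and that $\Psi$ is within distance $1$ of the linear map $\alpha\mapsto J\alpha/\rho(0)$. That map sends $B$ bijectively onto the ball of radius $2$. By the Brouwer degree, $\Psi(B)$ contains the open unit ball.

Let $B_\varphi:=\{\alpha\in B:\|\Psi(\alpha)\|<1\}$. For $\alpha\in B_\varphi$, \eqref{tube} holds on all of $[0,T_0]$. By \eqref{close} and the bound on $\rho(T_0)$, the initial condition $M_\alpha(\zeta)$ then belongs to $\cU$. Moreover, the image of $B_\varphi$ under the smooth map $\Gamma(\alpha):=Pd(T_0)$ is the open ball of radius $\rho(T_0)\ge\rho(0)$.

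\subsection{Volume of the Good Perturbations}

Let $n:=2r$. We claim that
\begin{equation}\label{fraction}
 \vol(B_\varphi)\ge c\,N^{-\sqrt n/\kappa}\vol(B).
\end{equation}
If $r=0$, then $B_\varphi=B=\{0\}$ and this holds with counting measure. Otherwise we bound $\det D\Gamma$ on $B_\varphi$. The maps $\alpha\mapsto\theta(0)$ and $\theta(T_0)\mapsto Pd(T_0)$ have derivatives of norm at most $3$ and $1$. The Jacobian of \eqref{finite} with $k=0$ is
\[
 \big(J_{ij}\cos(\theta_i-\theta_j)\big)_{i,j}-\diag\big(\operatorname{Re}(h\overline u)\big).
\]
The first matrix has Frobenius norm at most $1$. So the trace of the Jacobian compressed to any $n$-dimensional subspace is at most $\sqrt n+n\|h\|_\infty$. This trace is the logarithmic growth rate of $n$-volumes in that subspace, by Liouville's formula (see \cite[Chapter~V]{Temam}).

By \eqref{typical}, $\|h(0)\|_\infty\le2N^{-1/4}$. By \eqref{dense}, $\|\dot h\|_\infty\le\|h\|\le\delta e^{\kappa(t-T_0)/2}+2\rho(t)$. Integrating twice,
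\[
 \int_0^{T_0}\|h\|_\infty\dd t\le2T_0N^{-1/4}+\frac{4\delta}{\kappa^2}+\frac{2\rho(T_0)}{\beta^2}\le1 .
\]
Hence $|\det D\Gamma|\le(3e)^ne^{\sqrt n\,T_0}=(3e)^nN^{\sqrt n/\kappa}$ on $B_\varphi$. The set $\Gamma(B_\varphi)$ contains a ball of radius $\rho(0)$, while $B$ lies in a ball of radius $2\rho(0)/\kappa$. Since $n\le2/\eps^2$, the area formula gives \eqref{fraction}.

\subsection{Change of Measure}

For fixed $\alpha\in B$, the map $\zeta\mapsto M_\alpha(\zeta)$ is a diffeomorphism of $\T^N$ with Jacobian determinant
\[
 \prod_i\frac{1-|\alpha_i|^2}{|1+\overline{\alpha_i}\zeta_i|^2}\ge\exp\big(-2N|\ip\alpha\zeta|-3N\|\alpha\|^2\big).
\]
On $\Omega_1$ we have $|\ip\alpha\zeta|=|\ip{J^{-1}\alpha}{J\zeta}|=O(1/N)$, and also $\|\alpha\|^2=O(1/N)$. So the determinant is at least some $c'>0$ there, and
\[
 \Prob(\cU)\ge c'\,\Prob\big(\varphi\in\Omega_1,\ M_\alpha(\zeta)\in\cU\big)\qquad\text{for every }\alpha\in B .
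\]
Average over $\alpha\in B$. Fubini's theorem, \eqref{fraction} and $\Prob(\Omega_1)\ge\frac12$ give $\Prob(\cU)\ge\frac12cc'N^{-\sqrt{2r}/\kappa}$. \qed

\section{Proof of Theorem \ref{thm:const}}\label{app:const}

\textbf{Part (a).} Let $\eta>0$ be small in terms of $k$ and $\eps$, and put $s:=\sigma(0)$. Let $\widehat\theta$ solve \eqref{finite} with $J=0$ from the same initial phases. Its components are independent, and $e^{\ii\widehat\theta_i(t)}\to s_i$ almost surely. Both $e^{\ii\widehat\theta_i(t)}$ and $s_i$ have mean zero, by the symmetry $\theta\mapsto\theta+\pi$. Choose $t_1$ with $\Ex|e^{\ii\widehat\theta_i(t_1)}-s_i|^2\le\eta^4/16$.

The quantity $Z:=\int_0^{t_1}\|Je^{\ii\widehat\theta}\|\dd t$ has mean at most $t_1N^{-1/2}$. It changes by at most $2t_1/N$ when one initial phase is changed. By the inequalities of McDiarmid and Hoeffding, with probability at least $1-e^{-cN}$,
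\[
 e^{(2+k)t_1}Z\le\eta^2/2,\qquad \|e^{\ii\widehat\theta(t_1)}-s\|\le\eta^2/2,\qquad \|Js\|_\infty\le\eta .
\]
On this event Gr\"onwall's inequality gives $\|e^{\ii\theta(t_1)}-s\|\le\eta^2$. So $U:=\{i:|e^{\ii\theta_i(t_1)}-s_i|\le\eta\}$ contains all but $\eta^2N$ indices. We show that no oscillator in $U$ changes its readout after $t_1$.

Put $y:=\mathbf 1_U\sin\theta$. Consider the maximal interval starting at $t_1$ on which $\|y\|^2<\eta$ and $\|y\|_\infty<1/\sqrt2$. There $|\cos\theta_i-s_i|\le y_i^2$ for $i\in U$, so \eqref{dense} gives
\[
 \|J\cos\theta\|_\infty\le3\eta,\qquad \|J\sin\theta-Jy\|_\infty\le\eta^2,\qquad \|Jy\|_\infty\le\sqrt\eta .
\]
For small $\eta$ the coupling term is thus below $k/4$. At $|\sin\theta_i|=1/\sqrt2$ the injection term has size $k/2$, so $\|y\|_\infty$ cannot reach $1/\sqrt2$. Next let $\mathcal V:=-\frac1N\sum_{i\in U}\log|\cos\theta_i|$, which satisfies $\frac12\|y\|^2\le\mathcal V\le\|y\|^2$. Then
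\[
 \dot{\mathcal V}=\ip y{J\sin\theta}-k\|y\|^2-\frac1N\sum_{i\in U}\frac{(J\cos\theta)_i\,y_i^2}{\cos\theta_i}\le-(\eps-5\eta)\|y\|^2+\eta^2\|y\| .
\]
If $\eta<\eps/6$, this is negative whenever $\mathcal V\ge\eta^2$. Since $\mathcal V(t_1)\le\eta^2$, we get $\|y\|^2\le2\eta^2$ throughout. The interval is therefore unbounded. For all $t\ge t_1$ the readout agrees with $s$ on $U$, and $|f(\sigma(t))|\le\|J\sigma(t)\|_\infty\le\eta+2\eta^2\le\eps$.

\medskip
\textbf{Part (b).} If $k\ge\frac19$, take $A_{ij}\equiv-\frac1{18}$. Then $f^*=\lambda_{\max}(J)=\frac1{18}$. Part (a) with $\eps=\frac1{40}$ gives the claim, since $\frac1{40}<\frac1{18}-\frac1{40}$.

If $k<\frac19$, let $A$ be the adjacency matrix of the complete tripartite graph with equal parts. If $\sigma$ has means $\mu_1,\mu_2,\mu_3$ on the parts, then
\[
 f(\sigma)=-\tfrac29(\mu_1\mu_2+\mu_2\mu_3+\mu_3\mu_1)\le\tfrac29 .
\]
Let $\omega$ take the three cube roots of unity as its values on the three parts, so that $J\omega=\omega/3$. The Jacobian at the binarized state $\sigma$ is $\diag(\sigma)J\diag(\sigma)-\diag(\sigma J\sigma)-k$. Its Hermitian form at the vector $\sigma\omega$ equals $\frac13-f(\sigma)-k>0$. Every binarized state is thus linearly unstable. By the null set theorem quoted in Section \ref{sec:limit}, the run returns a configuration with probability zero. \qed

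\end{document}
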